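# Strong Convergence of Relaxed CQ Algorithms for Quasiconvex Split Feasibility Problems in Hilbert Spaces and E-Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmad and Kumam proved that an alternated inertial relaxed CQ algorithm with a three-term direction converges strongly to the minimum-norm solution of a consistent split feasibility problem. Their spaces are Hilbert spaces, and their constraint functions are convex with subdifferentials bounded on bounded sets. We show that, under weaker conditions on the remaining parameters, the same iteration converges strongly for all consistent problems with continuous quasiconvex constraints. It suffices to take as third term a unit normal with weight $\rho_n$, where $\gamma_n=o(\rho_n)$, $\rho_n^2=o(\gamma_n)$ and $\gamma_n$ is the anchoring weight. Convex examples in $\ell^2$ show that neither little-$o$ can be replaced by a big-$O$, and that the original theorem fails without the bound on subgradients. We then give a fixed-memory variant whose recorded iterates converge strongly in every reflexive, strictly convex Banach space with the Kadec–Klee property. This class of spaces is exact. In any other Banach space, either a minimum-norm solution can fail to exist or to be unique, or no deterministic first-order method converges to it in norm on all consistent Lipschitz convex problems.

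**MSC:** 47J25, 46B20, 65K10, 90C25, 90C26

**Keywords:** Relaxed CQ method; Alternated inertial method; Three-term direction; Split feasibility problem; Quasiconvex function; Kadec–Klee property

## 1. Introduction

Let $\mathcal A:X\to Y$ be a bounded linear operator between real Banach spaces, and let $\mathcal C\subseteq X$ and $\mathcal Q\subseteq Y$ be closed convex sets. The split feasibility problem of Censor and Elfving [10] asks for a point of

$$\Omega=\{s\in\mathcal C:\ \mathcal As\in\mathcal Q\}.\tag{1.1}$$

We consider level sets $\mathcal C=\{l\le0\}$ and $\mathcal Q=\{k\le0\}$, and write $F=\max\{l,k\circ\mathcal A\}$. Thus $\Omega=\{F\le0\}$.

In Hilbert spaces, Byrne's CQ algorithm [9] projects onto $\mathcal C$ and $\mathcal Q$ at every step. For convex $l$ and $k$, Yang [32] replaced these sets by

$$\mathcal C_n=\{s: l(s_n)+\langle\phi_n,s-s_n\rangle\le0\},\qquad \mathcal Q_n=\{t:k(\mathcal As_n)+\langle\varphi_n,t-\mathcal As_n\rangle\le0\},\tag{1.2}$$

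where $\phi_n\in\partial l(s_n)$ and $\varphi_n\in\partial k(\mathcal As_n)$. López et al. [17] removed $\|\mathcal A\|$ from the step size. Their step is a relaxed projection onto $D_n=\mathcal A^{-1}\mathcal Q_n$. Indeed, if $g_n(s)=\frac12\|(I-P_{\mathcal Q_n})\mathcal As\|^2$ and $N_n=I-P_{D_n}$, the formula for the projection onto a half-space gives

$$\frac{g_n(s)}{\|\nabla g_n(s)\|^2}\nabla g_n(s)=\tfrac12N_ns,\tag{1.3}$$

with the left side read as $0$ when $\nabla g_n(s)=0$.

Alternated inertia was added to the relaxed method by Shehu and Gibali [27], and a strongly convergent version was given by Abubakar et al. [1]. Ahmad and Kumam [2] combined it with a three-term conjugate gradient-like direction. After using (1.3) and rescaling the direction, their iteration reads

$$\begin{aligned}
u_n&=s_n+\lambda_n(s_n-s_{n-1}),\qquad \lambda_n=0\text{ for even }n,\\
h_n&=(1-\alpha_n)(u_n-a_nN_ns_n),\\
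d_{n+1}&=-b_nN_nh_n+\varsigma_nd_n-x_n,\qquad p_n=h_n+d_{n+1},\\
m_n&=P_{\mathcal C_n}\big((1-\beta_n)p_n\big),\qquad s_{n+1}=(1-\delta_n)u_n+\delta_nm_n.
\end{aligned}\tag{1.4}$$

Our $a_n,b_n,\varsigma_n,x_n$ are their $\varepsilon\eta_n/2,\ \pi_n/2,\ \varsigma_n^{(1)},\ \vartheta\varsigma_n^{(2)}x_n$. Their Theorem 3.7 gives $s_n\to P_\Omega0$ under hypotheses that include the following.

- **(S1)** $X$ and $Y$ are Hilbert spaces, $\Omega\ne\emptyset$, and $l,k$ are real-valued and convex with subdifferentials bounded on bounded sets.
- **(S2)** $\alpha_n,\beta_n,a_n\in(0,1)$, $\beta_n\to0$, $\sum\beta_n=\infty$, and $\alpha_n,\varsigma_n,\|x_n\|=o(\beta_n)$. The $b_n$ lie in a compact subset of $(0,2)$, the $\delta_n\in(0,1)$ have a positive limit, and $\lambda_{n+1}<\min\{1,\frac{1-\delta_n}{\delta_n(1+\delta_n)}\}$.
- **(S3)** Two auxiliary sequences generated by the algorithm are bounded.

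Hypothesis (S1) is customary for relaxed methods. In infinite dimensions its boundedness requirement does not follow from continuity (see [6]).

For quasiconvex functions, normalized subgradient steps go back to Polyak [25] and Nesterov [22]. Kiwiel [16] studied them in Hilbert spaces, without minimum-norm selection. The quasiconvex feasibility methods in [11, 24] are finite-dimensional and use Hölder conditions. Maingé [19] obtained strong convergence by combining normalized subgradients with vanishing regularization, for convex functions with bounded subdifferentials. Recent work on anchored methods concerns finite-dimensional error bounds [5] and smooth convex objectives [12].

In Banach spaces, the CQ methods of [26, 28] assume that $X$ is $p$-uniformly convex and uniformly smooth. Shrinking projection methods [15] reach beyond uniform convexity through Tsukada's theorem [30], but they store every half-space generated.

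This leads to the question: *How much of (S1) is needed for strong convergence to the minimum-norm solution?* We give three answers for consistent problems.

1. In Hilbert spaces, continuity and quasiconvexity suffice for (1.4) itself, if the third term is a suitably weighted unit normal (Theorem 3.5). The same theorem contains [2, Theorem 3.7], with (S3) removed and (S2) weakened.
2. The admissible range of that weight is sharp, even for convex functions (Theorem 3.7). In particular, the bound on subgradients cannot be deleted from the theorem of [2].
3. A fixed-memory variant works in every E-space $X$, with $Y$ arbitrary (Theorem 3.9). No deterministic first-order method covers a larger class of spaces (Theorem 3.10).

To our knowledge these results are new. The margin estimate in Lemma 3.2(i) is the classical tool of [16, 22, 25], and the two-scale weights are in the spirit of [19]. The termination argument in Lemma 3.8 resembles line-search analyses such as [7]. Theorem 3.10 combines a resisting oracle, in the sense of [21], with the known instability of nearest points outside E-spaces [13, 30].

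## 2. Preliminaries

We write $\rightharpoonup$ and $\to$ for weak and strong convergence. A function is quasiconvex if its sublevel sets are convex. If it is also lower semicontinuous, these sets are weakly closed. For a nonempty closed convex set $D$ in a Hilbert space,

$$\langle s-P_Ds,\ P_Ds-z\rangle\ge0\qquad(z\in D).\tag{2.1}$$

**Definition 2.1** (see [13, 20]). A Banach space has the *Kadec–Klee property* if $w_n\rightharpoonup w$ and $\|w_n\|\to\|w\|$ imply $w_n\to w$. An *E-space* is a reflexive, strictly convex space with this property. A space is *locally uniformly convex* if $\|w_n\|\to\|w\|$ and $\|w_n+w\|\to2\|w\|$ imply $w_n\to w$.

Reflexive locally uniformly convex spaces, including Hilbert spaces, are E-spaces. In an E-space $X$, each $\xi\in X^*$ determines a unique $J\xi\in X$ with $\langle\xi,J\xi\rangle=\|\xi\|^2=\|J\xi\|^2$. For $z\in X$ put

$$\Phi_z(\xi)=\tfrac12\|\xi\|^2-\langle\xi,z\rangle+\tfrac12\|z\|^2\ \ge\ \tfrac12(\|\xi\|-\|z\|)^2.$$

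**Lemma 2.2.** *In an E-space, $J$ is norm-to-norm continuous. For $\xi,\xi'\in X^*$ and $\beta\in[0,1]$,*

$$\Phi_z(\xi')\le\Phi_z(\xi)+\langle\xi'-\xi,J\xi'-z\rangle,\tag{2.2}$$

$$\Phi_z((1-\beta)\xi)=(1-\beta)\Phi_z(\xi)+\tfrac\beta2\big(\|z\|^2-(1-\beta)\|\xi\|^2\big).\tag{2.3}$$

*Proof.* If $\xi_n\to\xi$, each weak cluster point $s$ of $\{J\xi_n\}$ satisfies $\langle\xi,s\rangle=\|\xi\|^2$ and $\|s\|\le\|\xi\|$. Hence $s=J\xi$, and the Kadec–Klee property gives $J\xi_n\to J\xi$. Inequality (2.2) is equivalent to $\langle\xi,J\xi'\rangle\le\frac12\|\xi\|^2+\frac12\|\xi'\|^2$. Identity (2.3) follows by expanding. ∎

**Lemma 2.3** (see [31]). *Let $V_n\ge0$ satisfy $V_{n+1}\le(1-t_n)V_n+t_nB_n$ for large $n$, where $t_n\in[0,1]$ and $\sum t_n=\infty$. Then $\limsup V_n\le\max\{0,\limsup B_n\}$.*

**Lemma 2.4** (see [3, 8, 14, 20]). *Let $X$ be a Banach space.*

*(i) Every nonempty closed convex subset of $X$ has exactly one point of minimum norm if and only if $X$ is reflexive and strictly convex.*

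*(ii) A weakly null sequence whose norms are bounded away from zero has a basic subsequence. The closed linear spans of the tails of a basic sequence intersect in $\{0\}$.*

## 3. Iterative methods and their convergence analysis

**Assumption 3.1.**

- **(A1)** $l:X\to(-\infty,+\infty]$ and $k:Y\to(-\infty,+\infty]$ are lower semicontinuous and quasiconvex, and $\Omega\ne\emptyset$.
- **(A2)** For every $\varepsilon>0$, the set $\Omega$ meets the interior of $\{F\le\varepsilon\}$.
- **(A3)** At each $s$ with $F(s)>0$ we can obtain a *normal*, that is, a unit functional $\nu\in X^*$ with $\langle\nu,w-s\rangle\le0$ whenever $F(w)<F(s)$.

Normals exist by (A1), (A2) and the Hahn–Banach theorem. Condition (A2) holds whenever $l$ and $k$ are continuous and $\Omega\neq\emptyset$. For real-valued convex functions, a normal is obtained by normalizing $\phi\in\partial l(s)$ if $F(s)=l(s)$, and $\mathcal A^*\varphi$ with $\varphi\in\partial k(\mathcal As)$ otherwise.

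When $X$ is an E-space, $z^*$ denotes the minimum-norm point of $\Omega$.

**Lemma 3.2.** *Let Assumption 3.1 hold.*

*(i) If $\nu$ is a normal at $s$ and $z\in\Omega$, then $\langle\nu,s-z\rangle\ge0$. If moreover $F\le\varepsilon<F(s)$ on the closed ball $B(z,\varrho)$, then $\langle\nu,s-z\rangle\ge\varrho$.*

*(ii) Let $X$ be an E-space and $\limsup F(w_j)\le0$. Then $\liminf\|w_j\|\ge\|z^*\|$. If $\|w_j\|\to\|z^*\|$, then $w_j\to z^*$.*

*Proof.* For (i), apply (A3) to $w=z$, and then to all $w\in B(z,\varrho)$. For (ii), every weak cluster point of $\{w_j\}$ lies in $\Omega$, which gives the first claim. If the norms tend to $\|z^*\|$, the only weak cluster point is $z^*$, and the Kadec–Klee property applies. ∎

### 3.1. Hilbert spaces

In this subsection $X$ and $Y$ are Hilbert spaces. Put

$$\gamma_n=\alpha_n+\beta_n,\qquad\mu_n=\lambda_{n+1}\delta_n,\qquad\kappa_n=\delta_n+\mu_n,\qquad\Lambda_n=a_n+\frac2{2-b_n}.$$

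**Assumption 3.3.**

- **(B1)** $\alpha_n,\beta_n\in[0,1)$, $\gamma_n>0$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$.
- **(B2)** $a_n\in[0,1]$, $0\le b_n\le\sup_jb_j<2$, $0<\inf_j\delta_j\le\delta_n\le1$ and $\lambda_n\ge0$, with $\lambda_n=0$ for even $n$. Moreover,
$$\liminf_{n\to\infty}\Big\{\kappa_n\big(1-\kappa_n+\Lambda_n^{-1}\big)-a_{n+1}\kappa_{n+1}\mu_n^2\Big\}>0.\tag{3.1}$$
- **(B3)** $\varsigma_n,\rho_n\ge0$, $\varsigma_n\to0$, $\rho_n^2=o(\gamma_n)$, and $e_n\in X$ satisfies $\|e_n\|=o(\gamma_n)$.

**Algorithm 1**

**Initialization.** Take $s_0,s_1,d_1\in X$ and set $n=1$.

**Step 1.** Choose closed half-spaces $\mathcal C_n\supseteq\mathcal C$ and $\mathcal Q_n\supseteq\mathcal Q$. The whole space is allowed.

**Step 2.** Let $\nu_n$ be a normal at $s_n$ if $F(s_n)>0$, and let $\nu_n=0$ otherwise. Put $x_n=\rho_n\nu_n+e_n$.

**Step 3.** Compute $s_{n+1}$ by (1.4), increase $n$ by one and return to Step 1.

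By (3.1), $\kappa_n<2$ for large $n$. Checking the two parities separately gives

$$u_{n+1}-u_n=\kappa_n(m_n-u_n),\qquad u_{n+1}-s_{n+1}=\mu_n(m_n-u_n).\tag{3.2}$$

In particular, $s_{n+1}$ lies on the segment $[u_n,u_{n+1}]$.

Fix $z\in\Omega$. For $n\geq2$ define

$$v_n^1=a_nN_ns_n,\quad v_n^2=b_nN_nh_n,\quad v_n^3=(1-\beta_n)p_n-m_n,\quad v_n=v_n^1+v_n^2+v_n^3,$$

$$G_n=a_n(2-a_n)\|N_ns_n\|^2+b_n(2-b_n)\|N_nh_n\|^2+\|v_n^3\|^2,$$

$$M_n=\|d_n\|^2+\|u_n-u_{n-1}\|^2+\max\{0,\langle d_n,u_n-z\rangle\},\qquad\chi_n=\langle\nu_n,s_n-z\rangle\ge0.$$

**Lemma 3.4.** *Let Assumptions 3.1 and 3.3 hold. There are $c>0$ and numbers $V_n\ge\|u_n-z\|^2$ such that, for large $n$,*

$$V_{n+1}\le(1-\kappa_n\gamma_n)V_n+\kappa_n\gamma_n\big(\|z\|^2-\|u_n\|^2\big)-c(G_n+M_n)-2\kappa_n\rho_n\chi_n+o(\gamma_n)(1+V_n).\tag{3.3}$$

*Proof.* Put $W_n=\|u_n-z\|^2$ and $S_n=G_n+M_n+\gamma_n(1+W_n)$. The definition of $G_n$, the Cauchy–Schwarz inequality and (3.2) give

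$$\|v_n^1\|^2\le a_nG_n,\qquad\Big(\sum_{i=1}^3\|v_n^i\|\Big)^2\le\Lambda_nG_n,\qquad\|u_n-s_n\|^2\le M_n.\tag{3.4}$$

The vectors $\gamma_nu_n$, $\gamma_nv_n^i$, $\varsigma_nd_n$, $\rho_n\nu_n$ and $e_n$ all have norm $o(\sqrt{S_n})$. Therefore

$$h_n=u_n-v_n^1+o(\sqrt{S_n}),\quad d_{n+1}=-v_n^2+o(\sqrt{S_n}),\quad m_n=u_n-v_n+o(\sqrt{S_n}).\tag{3.5}$$

We also have the exact identity

$$m_n-u_n=-v_n+\varsigma_nd_n-\rho_n\nu_n-\gamma_nu_n+\big[\alpha_nv_n^1-\beta_n(p_n-u_n)-e_n\big].$$

The bracket has norm $O(\gamma_n\sqrt{S_n})+o(\gamma_n)$. Since $W_n\le S_n/\gamma_n$, its inner product with $u_n-z$ is $o(S_n)$. Furthermore,

$$\varsigma_n\langle d_n,u_n-z\rangle\le\varsigma_nM_n=o(S_n),\qquad\rho_n\langle\nu_n,u_n-z\rangle=\rho_n\chi_n+o(S_n).\tag{3.6}$$

Hence

$$\langle m_n-u_n,u_n-z\rangle\le-\langle v_n,u_n-z\rangle-\rho_n\chi_n-\gamma_n\langle u_n,u_n-z\rangle+o(S_n).\tag{3.7}$$

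Since $z\in\mathcal C_n\cap D_n$, (2.1) and (3.5) yield

$$\begin{aligned}
\langle v_n^1,u_n-z\rangle&\ge a_n\|N_ns_n\|^2+\langle v_n^1,u_n-s_n\rangle,\\
\langle v_n^2,u_n-z\rangle&\ge b_n\|N_nh_n\|^2+\langle v_n^2,v_n^1\rangle+o(S_n),\\
\langle v_n^3,u_n-z\rangle&\ge\langle v_n^3,v_n\rangle+o(S_n).
\end{aligned}\tag{3.8}$$

Adding these inequalities, we obtain

$$2\langle v_n,u_n-z\rangle\ge\|v_n\|^2+G_n+2\langle v_n^1,u_n-s_n\rangle+o(S_n).$$

Let $\Xi_n=2\kappa_n\rho_n\chi_n+\kappa_n\gamma_n(W_n+\|u_n\|^2-\|z\|^2)$. Expanding $W_{n+1}$ by (3.2), and using (3.4), (3.5) and (3.7), gives

$$W_{n+1}\le W_n-\kappa_nG_n-\kappa_n(1-\kappa_n)\|v_n\|^2+2\kappa_n\sqrt{a_nG_n}\,\|u_n-s_n\|-\Xi_n+o(S_n).\tag{3.9}$$

By (3.1), we can fix $t\in(0,1)$ such that, for large $n$,

$$\kappa_n(1-\kappa_n)-(1+t)a_{n+1}\kappa_{n+1}\mu_n^2\ge-(1-t)\kappa_n/\Lambda_n.$$

Put $K_n=(1+t)a_n\kappa_n\|u_n-s_n\|^2$ and consider the two parities.

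- If $n$ is even, then $u_n=s_n$ and $K_n=0$, while $K_{n+1}=(1+t)a_{n+1}\kappa_{n+1}\mu_n^2\|v_n\|^2+o(S_n)$. By the choice of $t$ and (3.4), the terms in $G_n$ and $\|v_n\|^2$ add up to at most $-t\kappa_nG_n$.
- If $n$ is odd, then $K_{n+1}=0$ and $\kappa_n\le1$. The square-root term in (3.9) is at most $\kappa_nG_n/(1+t)+K_n$.

In both cases, for some constant $c_1>0$,

$$W_{n+1}+K_{n+1}\le W_n+K_n-c_1G_n-\Xi_n+o(S_n).\tag{3.10}$$

It remains to control $M_n$. The definition of $d_{n+1}$, together with (3.6) and the second line of (3.8), gives

$$\langle d_{n+1},u_n-z\rangle\le\|v_n^1\|\|v_n^2\|+o(S_n).$$

With (3.2), (3.4) and (3.5), this shows that $M_{n+1}\le C_1G_n+o(S_n)$ for a constant $C_1>0$. Set $c_2=c_1/(2C_1)$ and $V_n=W_n+K_n+c_2M_n$. Then

$$V_{n+1}\le V_n-\tfrac12c_1G_n-c_2M_n-\Xi_n+o(S_n).$$

Since $V_n-W_n=O(M_n)$, replacing $W_n$ by $V_n$ in $\Xi_n$ costs only $o(S_n)$. Absorbing the part $o(G_n+M_n)$ of the remainder proves (3.3). ∎

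**Theorem 3.5.** *Let $X$ and $Y$ be Hilbert spaces, and let Assumptions 3.1 and 3.3 hold. Suppose that one of the following holds:*

*(i) $\rho_n/\gamma_n\to\infty$;*

*(ii) $l$ and $k$ are real-valued and convex with subdifferentials bounded on bounded sets, the half-spaces are (1.2), and $\liminf b_n>0$.*

*Then the sequence $\{s_n\}$ of Algorithm 1 converges strongly to $z^*=P_\Omega0$.*

*Proof.* Fix $\sigma\in(0,1)$. By Lemma 3.2(ii), there is $\varepsilon>0$ such that

$$F(s)\le\varepsilon\quad\Longrightarrow\quad\|s\|^2\ge\|z^*\|^2-\sigma.\tag{3.11}$$

Move slightly from $z^*$ towards a point supplied by (A2). This gives $z\in\Omega$ and $\varrho>0$ with $\|z-z^*\|\le\sigma$ and $F\le\varepsilon$ on $B(z,\varrho)$. We apply Lemma 3.4 with this $z$, and claim that for large $n$

$$\kappa_n\gamma_n\big(\|z^*\|^2-2\sigma-\|u_n\|^2\big)\le c(G_n+M_n)+2\kappa_n\rho_n\chi_n.\tag{3.12}$$

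Suppose that (3.12) fails along a subsequence. Along it,

$$\|u_n\|^2<\|z^*\|^2-2\sigma,\qquad G_n+M_n\to0,\qquad\rho_n\chi_n=O(\gamma_n).$$

By (3.4), $s_n-u_n\to0$. So (3.11) forces $F(s_n)>\varepsilon$ eventually.

In case (i), Lemma 3.2(i) gives $\chi_n\ge\varrho$. This contradicts $\rho_n/\gamma_n\to\infty$.

In case (ii), the subsequence is bounded and $S_n\to0$ along it. By (3.5) and the definition of $G_n$, both $m_n-s_n$ and $P_{D_n}h_n-s_n$ tend to zero. From (1.2),

$$l(s_n)\le\|\phi_n\|\|s_n-m_n\|\to0,\qquad k(\mathcal As_n)\le\|\varphi_n\|\|\mathcal A\|\|s_n-P_{D_n}h_n\|\to0.$$

This contradicts $F(s_n)>\varepsilon$, so the claim holds.

Combining (3.3) and (3.12), we find for large $n$ that

$$V_{n+1}\le\big(1-(1-\sigma)\kappa_n\gamma_n\big)V_n+\kappa_n\gamma_n\big(\|z\|^2-\|z^*\|^2+3\sigma\big).$$

Lemma 2.3 gives

$$\limsup_{n\to\infty}\|u_n-z\|^2\le\frac{\|z\|^2-\|z^*\|^2+3\sigma}{1-\sigma}.$$

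Letting $\sigma\downarrow0$ shows that $u_n\to z^*$. Since $s_{n+1}\in[u_n,u_{n+1}]$, also $s_n\to z^*$. ∎

**Remark 3.6.** Case (ii) with $\rho_n=0$ contains [2, Theorem 3.7]. Only (3.1) needs checking. Under (S2) and for even $n$, we have $1-\kappa_n>\delta_n\mu_n$ and $\kappa_n\ge2\mu_n$. Hence, for large even $n$,

$$\kappa_n(1-\kappa_n)\ge2\delta_n\mu_n^2\ge a_{n+1}\kappa_{n+1}\mu_n^2.$$

For odd $n$, we have $\mu_n=0$ and $\kappa_n\le1$. Since $\kappa_n/\Lambda_n$ is bounded away from zero, (3.1) follows.

The range is strictly larger. It allows $\delta_n=a_n=b_n=1$ with inertia $1/4$ at odd steps, whereas (S2) forces $\lambda_n\to0$ when $\delta_n\to1$.

### 3.2. Sharpness of the third term

**Theorem 3.7.** *Let $X=\ell^2$, $k\equiv-1$, $\varsigma_n=0$ and $e_n=0$. Assume (B1), (B2) and $\kappa_n\le1$ for all $n$; the last condition holds under (S2). Run Algorithm 1 with the half-spaces (1.2) and with $\nu_n=\phi_n/\|\phi_n\|$ when $l(s_n)>0$.*

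*(a) If $\rho_n=O(\gamma_n)$, there is a continuous convex $l$ with $\Omega\ne\emptyset$ such that $\inf_n\operatorname{dist}(s_n,\Omega)>0$ for suitable starting points and subgradients.*

*(b) If $\gamma_n=O(\rho_n^2)$, there is a Lipschitz convex $l$ with $z^*=0$ such that $s_n\not\to0$ for suitable starting points and subgradients.*

*Proof.* Let $f_0,f_1,\dots$ be the standard basis, and write $s(j)=\langle s,f_j\rangle$. Put

$$\omega_n=(1-\alpha_n)(1-\beta_n),\qquad\theta=\inf_n\min\{\delta_n,\omega_n\}>0.$$

Here $N_n=0$. When $l(s_n)>0$, therefore,

$$m_n=\omega_nu_n-t_n\phi_n,\qquad t_n=\max\left\{\frac{(1-\beta_n)\rho_n}{\|\phi_n\|},\ \frac{l(s_n)+\langle\phi_n,\omega_nu_n-s_n\rangle}{\|\phi_n\|^2}\right\}.\tag{3.13}$$

Both $s_{n+1}$ and $u_{n+1}$ lie on $[u_n,m_n]$, with $u_{n+1}$ at least as close to $m_n$. Also $\theta\gamma_n/2\le\kappa_n(1-\omega_n)\le\gamma_n$.

**(a)** If $s_n$ is an orbit for $l$ with weights $\rho_n/L$, then $Ls_n$ is an orbit for $l(\cdot/L)$ with weights $\rho_n$. So we may assume $\rho_n\le\theta^2\gamma_n/4\le\theta^2/2$. There is then a constant $C>0$ with

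$$\omega_n-\rho_n/2\ge\max\{\theta/2,\,1-2\gamma_n\}\ge e^{-C\gamma_n}\quad\text{for all }n.$$

Let $R=5\theta^{-1}e^{4C/\theta}$ and

$$l(s)=\max\Big\{R-\tfrac12s(0)-\inf_{j\ge1}s(j),\ \ \sup_{j\ge1}s(j)^{2j}-1\Big\}.$$

This function is finite, convex and lower semicontinuous, hence continuous. We have $2Rf_0\in\Omega\subseteq\{s:s(0)\ge2R\}$.

Start from $s_0=s_1=0$. We maintain the following properties:

$(\ast)$ The vectors $s_n,u_n$ are finitely supported and nonnegative, $s_n(0),u_n(0)\le R$, and $u_n(i)\ge\frac\theta2s_n(i)$ for $i\ge1$.

They imply $l(s_n)\ge R/2$ and $\operatorname{dist}(s_n,\Omega)\ge R$. There are two kinds of steps.

*First kind: the first term in $l$ attains the maximum.* Take $\phi_n=-\frac12f_0-f_j$, where $j\geq1$ lies outside the supports of $s_n$ and $u_n$ and is specified below. Then (3.13) gives $2R/5\le t_n\le4R/5$. So $s_{n+1}(0),u_{n+1}(0)\le u_n(0)+R/2$, and

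$$u_{n+1}(j)\ge s_{n+1}(j)\ge2\theta R/5=2e^{4C/\theta}.\tag{3.14}$$

*Second kind: all other steps.* Take $\phi_n=2i\,s_n(i)^{2i-1}f_i$ for an index $i$ attaining the supremum. Then $s_n(i)>1$, and (3.13) gives

$$m_n(i)\ge\min\Big\{\omega_nu_n(i)-\rho_n,\ \Big(1-\frac1{2i}\Big)s_n(i)\Big\}\ge0.\tag{3.15}$$

Every other coordinate of $m_n$ is $\omega_n$ times that of $u_n$. In particular, $u_{n+1}(0)\le e^{-\theta\gamma_n/2}u_n(0)$ and $s_{n+1}(0)\le u_n(0)$.

Both kinds preserve finite support and nonnegativity. For odd $n$ we have $u_{n+1}=s_{n+1}$. For even $n$ we have $u_n=s_n$, so both kinds give $m_n(i)\ge\frac\theta2u_n(i)$ for all $i\ge1$. Since $s_{n+1}\in[u_n,u_{n+1}]$ and $u_{n+1}\in[u_n,m_n]$, the last inequality in $(\ast)$ is preserved.

It remains to ensure that $u_n(0)\le R/2$ before each step of the first kind. This holds initially. Suppose such a step occurs at time $n_0$, and let $n_1$ be the least index with $\sum_{n_0<n\le n_1}\gamma_n\ge2/\theta$. This sum is at most $4/\theta$. At time $n_0$, choose $j$ so large that

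$$4^j>R+1,\qquad1-\frac1{2j}\ge e^{-C\gamma_n}\quad(n_0<n\le n_1).$$

Put $y_n=\min\{s_n(j),u_n(j)\}$. If $n_0<n\le n_1$ and $y_n\ge2$, then step $n$ is of the second kind, and (3.15) gives $y_{n+1}\ge e^{-C\gamma_n}y_n$. By (3.14) and induction, all steps $n_0<n\le n_1$ are therefore of the second kind. Together they multiply $u_n(0)$ by at most $e^{-1}$. Later steps of the second kind do not increase it. This proves (a).

**(b)** Let $l(s)=|s(0)|-\inf_{j\ge1}s(j)$ and $s_0=s_1=f_0$. Then $l(0)=0$, so $z^*=0$.

Suppose that $s_n,u_n$ are finitely supported and nonnegative in the coordinates $j\ge1$, and that $s_n(0)\ne0$. For $j\geq1$ outside their supports and any $\zeta\in[\frac12,1]$,

$$\phi_n=\operatorname{sgn}(s_n(0))f_0-\zeta f_j\in\partial l(s_n).$$

The number $t_n$ in (3.13) is positive and strictly decreasing in $\zeta$. So we can choose $\zeta$ with $s_{n+1}(0)\ne0$, and the construction continues indefinitely.

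Let $\Pi$ delete the zeroth coordinate. Orthogonality gives

$$\|\Pi u_{n+1}\|^2\ge(1-2\gamma_n)\|\Pi u_n\|^2+\theta^4\rho_n^2/5.$$

If $s_n\to0$, then $u_n\to0$, because $\lambda_n\le1/\theta$. The increments of $\|\Pi u_n\|^2$ then eventually exceed a fixed positive multiple of $\gamma_n$. This contradicts $\sum\gamma_n=\infty$. ∎

Part (a) with $\rho_n=0$ shows that the bound on subgradients cannot be removed from [2, Theorem 3.7].

### 3.3. Banach spaces

Now let $X$ be an E-space and let $Y$ be any Banach space. We move the iteration to $X^*$. Since no modulus of convexity is available, the algorithm chooses both the step size and the times at which it anchors.

**Algorithm 2**

**Initialization.** Take $\beta_j\in(0,1)$ with $\beta_j\to0$ and $\sum\beta_j=\infty$. Take $\varepsilon_j>0$ with $\varepsilon_j\to0$, and $0\le\varsigma_n\le\bar\varsigma<1$. Choose $\xi_1\in X^*$, and set $d_0=0$, $\tau_1=0$ and $n=j=1$.

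**Step 1.** Put $s_n=J\xi_n$. If $F(s_n)\le\varepsilon_j$, record $w_j=s_n$ and set

$$\xi_{n+1}=(1-\beta_j)\xi_n,\qquad d_n=0,\qquad\tau_{n+1}=0.$$

In that case, increase $n$ and $j$ by one and repeat Step 1.

**Step 2.** Take a normal $\nu_n$ at $s_n$, and a number $r_n\ge0$ with $\langle\nu_n,s_n-z\rangle\ge r_n$ for all $z\in\Omega$. Put

$$d_n=-\nu_n+\varsigma_nd_{n-1},\qquad\eta_n=\frac{\beta_j\varepsilon_j}{(1+\tau_n)^2}.$$

**Step 3.** Let $t_n$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that

$$\langle d_n,J(\xi_n+td_n)-s_n\rangle\le\tfrac12r_n+\eta_n.\tag{3.16}$$

Set $\xi_{n+1}=\xi_n+t_nd_n$ and $\tau_{n+1}=\tau_n+t_n$. Increase $n$ by one and return to Step 1.

The choice $r_n=0$ is always valid. For convex data one may take $r_n=F(s_n)/\|\phi\|$, where $\phi$ is the subgradient that defines $\nu_n$. The search in Step 3 ends because $J$ is continuous. It needs no new evaluation of $l$, $k$ or $\mathcal A$.

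The algorithm stores a fixed number of vectors. Between anchoring steps, $\xi_n-\xi_{n-1}=t_{n-1}d_{n-1}$, so the conjugate term also plays the role of inertia.

We call the iterations with a given value of $j$ *stage $j$*, and denote the first index of this stage by $n_j$.

**Lemma 3.8.** *Under Assumption 3.1, every stage is finite. There is a constant $C$, depending only on $\bar\varsigma$, such that for all $z\in\Omega$ and all $n$ in stage $j$,*

$$\Phi_z(\xi_n)+\frac12\sum_{i=n_j}^{n-1}t_i\langle\nu_i,s_i-z\rangle\le\Phi_z(\xi_{n_j})+2C\beta_j\varepsilon_j.\tag{3.17}$$

*Proof.* Put $\chi_n=\langle\nu_n,s_n-z\rangle\ge r_n$ and $H_n=\langle d_n,s_{n+1}-z\rangle$, so that $H_{n_j-1}=0$. Whenever Steps 2 and 3 are performed, (3.16) gives

$$H_n\le-\tfrac12\chi_n+\eta_n+\varsigma_nH_{n-1}.$$

By induction,

$$H_n\le-\tfrac12\chi_n+\sum_{i=n_j}^n\bar\varsigma^{\,n-i}\eta_i.$$

Since all step sizes are at most $1$, we have $\eta_i\le(1+n-i)^2\eta_n$. Thus $H_n\le-\frac12\chi_n+C\eta_n$, where $C=\sum_{i\ge0}(1+i)^2\bar\varsigma^{\,i}$. By (2.2),

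$$\Phi_z(\xi_{n+1})\le\Phi_z(\xi_n)+t_nH_n.$$

Moreover,

$$t_n\eta_n\le2\beta_j\varepsilon_j\Big(\frac1{1+\tau_n}-\frac1{1+\tau_{n+1}}\Big).$$

Summation proves (3.17).

Suppose that stage $j$ is infinite. By (A2), choose $z\in\Omega$ and $\varrho>0$ with $F\le\varepsilon_j$ on $B(z,\varrho)$. Lemma 3.2(i) gives $\chi_n\ge\varrho$ throughout the stage. Hence (3.17) implies $\sum t_n<\infty$.

Since $\|d_n\|\le1/(1-\bar\varsigma)$, the sequence $\{\xi_n\}$ converges in norm. Also $\inf\eta_n>0$ over the stage. For large $n$ we have $t_n<1$, so the trial step $2t_n$ was rejected. Therefore

$$\eta_n<\langle d_n,J(\xi_n+2t_nd_n)-J\xi_n\rangle.$$

The right side tends to zero by the continuity of $J$ at $\lim\xi_n$. This is a contradiction. ∎

**Theorem 3.9.** *Let $X$ be an E-space, let $Y$ be a Banach space, and let Assumption 3.1 hold. Then the recorded iterates $w_j$ of Algorithm 2 converge strongly to $z^*$. If $X$ is locally uniformly convex, the whole sequence $\{s_n\}$ converges strongly to $z^*$.*

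*Proof.* Put $U_j=\Phi_{z^*}(\xi_{n_j})$. Applying (3.17) at the last index of stage $j$, followed by (2.3), gives

$$U_{j+1}\le(1-\beta_j)U_j+\beta_j\Big[2C\varepsilon_j+\tfrac12\big(\|z^*\|^2-(1-\beta_j)\|w_j\|^2\big)\Big].$$

Since $F(w_j)\le\varepsilon_j$, Lemma 3.2(ii) shows that the bracket has nonpositive upper limit. Lemma 2.3 gives $U_j\to0$. By (3.17), $\Phi_{z^*}(\xi_n)\to0$ along the whole sequence.

Consequently $\|s_n\|=\|\xi_n\|\to\|z^*\|$, and Lemma 3.2(ii) gives $w_j\to z^*$.

We also obtain $\langle\xi_n,s_n+z^*\rangle\to2\|z^*\|^2$. If $z^*\ne0$, this implies $\|s_n+z^*\|\to2\|z^*\|$, and local uniform convexity gives $s_n\to z^*$. If $z^*=0$, the conclusion follows from $\|s_n\|\to0$. ∎

Finally, we show that the hypothesis on $X$ is necessary, already for $k\equiv-1$. A *deterministic first-order method* chooses a query $q_n\in X$, receives $l(q_n)$ and the whole set $\partial l(q_n)$, and produces an output $w_n\in X$. Queries and outputs may be arbitrary functions of the answers received so far. There is no restriction on memory or computation.

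**Theorem 3.10.** *For a real Banach space $X$, the following are equivalent.*

*(i) $X$ is an E-space.*

*(ii) There is a deterministic first-order method with the following property. For every $1$-Lipschitz convex $l:X\to\mathbb R$ with $\{l\le0\}\ne\emptyset$, this set has a unique point of minimum norm, and the outputs converge strongly to it.*

*Proof.* If (i) holds, use Algorithm 2 and output the most recently recorded iterate.

Assume (ii). Distance functions are convex and $1$-Lipschitz, so Lemma 2.4(i) shows that $X$ is reflexive and strictly convex. Suppose that the Kadec–Klee property fails.

*Step 1: nested sets whose minimum-norm points do not converge.* There are $z_j\rightharpoonup z$ with $\|z_j\|\to\|z\|=1$ and $\liminf\|z_j-z\|>0$. Take a unit functional $\xi$ with $\xi(z)=1$. After discarding finitely many terms and rescaling, we may assume $\xi(z_j)=1$. Write $\|z_j\|=1+\eta_j$, where $0\le\eta_j\to0$.

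Pass to a subsequence, and choose a strictly decreasing null sequence $\varepsilon_j\in(0,1)$, such that

$$\eta_j/\varepsilon_j\to0,\qquad\varepsilon_{j+1}/\varepsilon_j\to0.$$

Put $y_j=(1-\varepsilon_j)z_j$. Then $y_j\rightharpoonup z$ and $\liminf\|y_j-z\|>0$.

By Lemma 2.4(ii), after passing to a further subsequence, $z$ lies outside the closed span of the vectors $y_j-z$. The two limits above are unaffected. The Hahn–Banach theorem gives $\psi\in X^*$ with $\psi(z)=\psi(y_j)=1$ for all $j$.

Let $K_j$ be the closed convex hull of $\{y_i:i\ge j\}$. These sets are nested and weakly compact, contain $z$, and lie in $\{\psi=1\}$. Let $p_j$ be the minimum-norm point of $K_j$.

The convex hull of $\{y_j\}\cup K_{j+1}$ is weakly compact and therefore equals $K_j$. So $p_j=(1-t)y_j+ty$ for some $t\in[0,1]$ and $y\in K_{j+1}$. Since $\xi(y)\ge1-\varepsilon_{j+1}$,

$$1-\varepsilon_j+t(\varepsilon_j-\varepsilon_{j+1})\le\xi(p_j)\le\|p_j\|\le\|y_j\|\le1-\varepsilon_j+\eta_j.$$

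Thus $t\le\eta_j/(\varepsilon_j-\varepsilon_{j+1})\to0$, and $p_j-y_j\to0$. In particular, $\{p_j\}$ does not converge in norm.

*Step 2: a resisting oracle.* For a compact interval $I\subseteq[1,2]$, the set $IK_j=\{tw:t\in I,\ w\in K_j\}$ is closed and convex. Start with $I_0=[1,2]$ and $j_1=1$.

When the method queries $q_n$, let $I_n$ be the first or the last closed third of $I_{n-1}$, chosen so that $\psi(q_n)\notin I_n$. Define

$$l_n=\max_{i\le n}c_i\operatorname{dist}(\cdot,I_iK_{j_i}).$$

Here $c_n\in(0,1]$ is chosen so small that

$$c_n\operatorname{dist}(q_m,I_nK_{j_n})\le\tfrac12l_m(q_m)\qquad(m<n).\tag{3.18}$$

This is possible because $\psi(q_m)\notin I_m$ implies $l_m(q_m)>0$. Answer the query using $l_n$.

Let $\theta_n$ be the midpoint of $I_n$. If the output satisfies

$$\|w_n-\theta_np_{j_n}\|\le1/j_n,\tag{3.19}$$

put $j_{n+1}=j_n+1$. Otherwise put $j_{n+1}=j_n$.

Let $\theta=\lim\theta_n\in[1,2]$ and $l=\sup_nl_n$. The function $l$ is convex and $1$-Lipschitz, and

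$$\{l\le0\}=\theta\bigcap_nK_{j_n}\ni\theta z.$$

By (3.18) and the common Lipschitz bound, $l=l_n$ on a neighbourhood of $q_n$. Thus all the answers are correct for $l$.

*Step 3: the method fails on $l$.* If $j_n$ is eventually equal to some $j$, the minimum-norm solution is $\theta p_j$. But (3.19) fails for all large $n$, so $w_n\not\to\theta p_j$.

If $j_n\to\infty$, then (3.19) holds once for each value of $j$. Convergence of $\{w_n\}$ would then force convergence of $\{p_j\}$, contrary to Step 1.

Both cases contradict (ii). Hence $X$ has the Kadec–Klee property. ∎

## 4. Applications

We first determine the admissible power-law schedules.

**Corollary 4.1.** *Let $X=\ell^2$. Assume (B1), (B2), $\kappa_n\le1$, $\varsigma_n=0$ and $e_n=0$. Let $\gamma_n\asymp n^{-g}$ and $\rho_n\asymp n^{-p}$, where $0<g\le1$. Run Algorithm 1 with the half-spaces (1.2) and normalized subgradients. It converges strongly to $z^*$ for all consistent continuous convex problems, all starting points and all choices of subgradients if and only if*

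$$g/2<p<g.$$

*Proof.* Combine Theorems 3.5(i) and 3.7. ∎

The condition on the third term in [2] corresponds to $p>g$, which lies outside this range.

**Sets known only through separation.** Suppose that some $z\in\operatorname{int}\mathcal C$ satisfies $\mathcal Az\in\operatorname{int}\mathcal Q$. Take $l$ and $k$ to be the indicator functions of the two sets. Then (A1) and (A2) hold.

Any hyperplane separating $s$ from $\mathcal C$ supplies a normal. So does any hyperplane separating $\mathcal As$ from $\mathcal Q$, after applying $\mathcal A^*$; the interior condition ensures that the resulting functional is nonzero. Theorems 3.5(i) and 3.9 therefore give the minimum-norm solution without constraint values or separation depths. This covers the extreme learning machine models of [2] when their target set is enlarged to a ball and the resulting problem is strictly feasible.

**Spaces without uniform convexity.** Let

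$$X=\Big(\bigoplus_{m\ge1}\ell^m_{1+1/m}\Big)_{\ell^2},$$

where $\ell^m_p$ is $\mathbb R^m$ with the $p$-norm. This space is reflexive and locally uniformly convex [18]. It contains almost isometric copies of $\ell_1^m$ for arbitrarily large $m$, so it has no equivalent uniformly convex norm. The methods of [26, 28] do not apply, whereas Theorem 3.9 gives $s_n\to z^*$.

More generally, every reflexive space has an equivalent locally uniformly convex norm [29]. Running Algorithm 2 in that norm gives the following result.

**Corollary 4.2.** *Let $X$ be any reflexive Banach space, let $Y$ be a Banach space, and let Assumption 3.1 hold. After an equivalent renorming of $X$, the whole sequence $\{s_n\}$ of Algorithm 2 converges strongly to a solution of (1.1).*

## 5. Conclusion

In Hilbert spaces, the third term of the alternated inertial relaxed algorithm can replace both convexity and bounded subdifferentials. For continuous quasiconvex constraints, its weight must lie between the anchoring weight and the square root of that weight, in the sense made precise by Theorems 3.5 and 3.7. In Banach spaces, strong convergence to a unique minimum-norm solution on all consistent Lipschitz convex problems is achievable by a deterministic first-order method exactly in E-spaces. There, a fixed amount of memory suffices, even for continuous quasiconvex constraints.

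The results concern convergence only, and we claim no rates or numerical advantage. Theorem 3.10 does not address randomized methods. We also do not know whether the adaptive anchoring times of Algorithm 2 can be replaced by a prescribed schedule in every E-space.

## References

[1] J. Abubakar, P. Kumam, G.H. Taddele, A.H. Ibrahim, K. Sitthithakerngkiet, Strong convergence of alternated inertial CQ relaxed method with application in signal recovery, Comput. Appl. Math. 40 (2021) 310.

[2] A. Ahmad, P. Kumam, Strong convergence accelerated alternated inertial relaxed algorithm for split feasibilities with applications in breast cancer detection, Bangmod Int. J. Math. Comput. Sci. 11 (2025) 109–134.

[3] F. Albiac, N.J. Kalton, Topics in Banach Space Theory, Springer, 2006.

[4] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

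[5] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451 (2026).

[6] H.H. Bauschke, J.M. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Rev. 38 (1996) 367–426.

[7] J.Y. Bello Cruz, T.T.A. Nghia, On the convergence of the forward–backward splitting method with linesearches, Optim. Methods Softw. 31 (2016) 1209–1238.

[8] C. Bessaga, A. Pełczyński, On bases and unconditional convergence of series in Banach spaces, Studia Math. 17 (1958) 151–164.

[9] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Problems 18 (2002) 441–453.

[10] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221–239.

[11] Y. Censor, A. Segal, Algorithms for the quasiconvex feasibility problem, J. Comput. Appl. Math. 185 (2006) 34–50.

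[12] V. Colao, K.R. Foglia, On the convergence of HalpernSGD, arXiv:2601.18906 (2026).

[13] K. Fan, I. Glicksberg, Some geometric properties of the spheres in a normed linear space, Duke Math. J. 25 (1958) 553–568.

[14] R.C. James, Characterizations of reflexivity, Studia Math. 23 (1964) 205–216.

[15] Y. Kimura, W. Takahashi, On a hybrid method for a family of relatively nonexpansive mappings in a Banach space, J. Math. Anal. Appl. 357 (2009) 356–363.

[16] K.C. Kiwiel, Convergence and efficiency of subgradient methods for quasiconvex minimization, Math. Program. 90 (2001) 1–25.

[17] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Problems 28 (2012) 085004.

[18] A.R. Lovaglia, Locally uniformly convex Banach spaces, Trans. Amer. Math. Soc. 78 (1955) 225–238.

[19] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008) 899–912.

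[20] R.E. Megginson, An Introduction to Banach Space Theory, Springer, 1998.

[21] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[22] Yu.E. Nesterov, Minimization methods for nonsmooth convex and quasiconvex functions, Matekon 29 (1984) 519–531.

[23] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

[24] N. Nimana, A.P. Farajzadeh, N. Petrot, Adaptive subgradient method for the split quasi-convex feasibility problems, Optimization 65 (2016) 1885–1898.

[25] B.T. Polyak, A general method for solving extremal problems, Soviet Math. Dokl. 8 (1967) 593–597.

[26] F. Schöpfer, T. Schuster, A.K. Louis, An iterative regularization method for the solution of the split feasibility problem in Banach spaces, Inverse Problems 24 (2008) 055008.

[27] Y. Shehu, A. Gibali, New inertial relaxed method for solving split feasibilities, Optim. Lett. 15 (2021) 2109–2126.

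[28] Y. Shehu, O.S. Iyiola, C.D. Enyi, An iterative algorithm for solving split feasibility problems and fixed point problems in Banach spaces, Numer. Algorithms 72 (2016) 835–864.

[29] S.L. Troyanski, On locally uniformly convex and differentiable norms in certain non-separable Banach spaces, Studia Math. 37 (1971) 173–180.

[30] M. Tsukada, Convergence of best approximations in a smooth Banach space, J. Approx. Theory 40 (1984) 301–309.

[31] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002) 240–256.

[32] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, Inverse Problems 20 (2004) 1261–1266.
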